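# Order Embeddings, Invariance of Dimension, and the Number of Criteria for Variable Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many real criteria are needed to describe a preorder exactly, if criterion vectors may be compared by any transitive variable ordering structure whose values are closed convex cones. The main result is an invariance of dimension theorem. If such a structure on $\mathbb R^m$ has solid pointed values on a nonempty open set, then its preorder on any dense subset of that set requires $m$ criteria. Neither the criteria nor the cones are assumed to be continuous. In contrast, three criteria describe every countable partial order with finite intervals, and three is best possible. With nonconic values the invariance fails: a single closed additive semigroup in the plane describes every preorder that has a countable multi-utility.

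*2020 Mathematics Subject Classification.* 90C29, 49J53, 06A06, 91B08.

*Key words and phrases.* Variable ordering structures, order embeddings, dimension, Borsuk–Ulam theorem, set optimization.

## 1. Introduction and motivations

Multiobjective optimization describes a preference on a set $X$ by a vector of criteria $f\colon X\to\mathbb R^n$ and a rule for comparing criterion vectors. The classical rule is given by one convex cone. Following Yu [18], one may let the cone depend on the point; see [4, 7]. Bao, Mordukhovich and Soubeyran [3] proved Ekeland-type principles for such variable ordering structures under a monotonicity condition that makes the rule transitive. They formulate this condition both for cones and for general closed sets, and they raise the issue of nonconic examples.

This suggests a question that we have not found in the literature. *Can a monotone variable structure describe the same preference with fewer criteria, and do nonconic values describe preferences that cones cannot?* Substantial savings seem possible, since the choice of a cone at every point offers infinitely many free parameters.

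The answer has three parts. First, monotone variable cones save nothing on dense sets. A preorder given on a dense subset of an open set in $\mathbb R^m$ by a monotone structure of closed, convex, solid and pointed cones needs $m$ criteria, however irregular the new criteria and cones may be (Theorem 3.1). Second, every countable partial order with finite intervals needs at most three criteria, with cones arbitrarily close to $\mathbb R^3_+$ (Theorem 4.1). Thus for $m\ge6$ the componentwise order needs exactly three criteria on $\mathbb Z^m$ and exactly $m$ on $\mathbb Q^m$. Third, one nonconic subset of the plane describes every preorder that any closed-valued monotone structure on a separable normed space can describe (Theorem 5.1). This includes the lower set relation of set optimization on compact sets, for which no finite number of criteria suffices with monotone cones.

For the constant cone $\mathbb R^n_+$, our question is the subject of order dimension and multi-utility theory [6, 8, 13]. The lower bounds known for other geometric orders [2, 5, 9] come from finite subsets that cannot be embedded. Theorem 4.1 shows that no such argument can give a bound above three for variable cones. Rigidity theorems of the Alexandrov–Zeeman type (see [15]) concern order isomorphisms for constant cones and do not apply either. Our proof combines the Borsuk–Ulam theorem with a limit along increasing sequences.

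Section 2 fixes the terminology and collects elementary reduction rules. Section 3 proves the invariance theorem and derives its consequences. Sections 4 and 5 treat discrete preferences and nonconic values, respectively. Section 6 lists two remaining questions.

## 2. Basic definitions and preliminaries

Let $Z$ be a real normed space. A *variable ordering structure* is a mapping $K\colon Z\rightrightarrows Z$ with $0\in K[z]$ for all $z$. Its *post-less relation* [3, Definition 2.3] is
$$u\preceq_K z\iff z-u\in K[z].$$
We call $K$:

- *monotone* if $u\preceq_K z$ implies $K[u]+K[z]\subset K[z]$;
- *conic* if all its values are closed convex cones.

Monotonicity makes $\preceq_K$ a preorder [3, Proposition 2.4]. For conic $K$ it says that $u\preceq_Kz$ implies $K[u]\subset K[z]$, and it is then equivalent to transitivity. Indeed, the inclusion $u-K[u]\subset z-K[z]$ passes to recession cones.

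The *pre-less* relation $z-u\in K[u]$ of [3] is equivalent to $-z\preceq_{K'}-u$ with $K'[w]:=K[-w]$. Hence each result below has a pre-less counterpart, obtained by reversing all orders.

A convex cone $C$ is *solid* if $\operatorname{int}C\neq\emptyset$, and *pointed* if its *lineality space* $C\cap(-C)$ is trivial. In a preordered set we write $[y,x]:=\{w\mid y\preceq w\preceq x\}$.

**Definition 2.1** (representations and variable dimension). A structure $K$ on $Z$ *represents* a preordered set $(X,\preceq)$ if there is a mapping $f\colon X\to Z$ such that
$$y\preceq x\iff f(y)\preceq_K f(x)\qquad\text{for all }x,y\in X.$$
The *variable dimension* $\nu(X)$ is the least $n\geq 0$ such that some monotone conic structure on $\mathbb R^n$ represents $X$. If there is no such $n$, we put $\nu(X):=\infty$.

Passing to a subset does not increase $\nu$, and identifying equivalent points does not change it. Only the cones at the points of $f(X)$ matter, as the next observation shows.

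**Proposition 2.2** (models). *We have $\nu(X)\le n$ if and only if $X$ has a* model *in $\mathbb R^n$, that is, a mapping $f\colon X\to\mathbb R^n$ and closed convex cones $C(x)\subset\mathbb R^n$ such that:*

(M1) *$y\preceq x$ if and only if $f(x)-f(y)\in C(x)$;*

(M2) *$y\preceq x$ implies $C(y)\subset C(x)$.*

*Proof.* A representation gives the model $C(x):=K[f(x)]$. Conversely, given a model, put
$$K[z]:=\bigcap\big\{C(x)\ \big|\ f(x)-z\in C(x)\big\},$$
where the empty intersection is $\mathbb R^n$. If $z-u\in K[z]$ and $f(x)-z\in C(x)$, then $f(x)-u\in C(x)$. Hence $K[u]\subset K[z]$. Moreover, $K[f(y)]=\bigcap_{x\succeq y}C(x)=C(y)$. □

**Proposition 2.3** (reduction rules). *Let $(f,C)$ be a model of $X$ in $\mathbb R^n$, let $Y\subset X$, and let $y\preceq x$.*

(i) *If $f(Y)$ lies in an affine hyperplane, then $\nu(Y)\le n-1$.*

(ii) *If $f(x)-f(y)\notin\operatorname{int}C(x)$, then $f([y,x])$ lies in an affine hyperplane.*

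(iii) *If $C(x)$ is pointed, then $f([y,x])$ is bounded.*

(iv) *If the cones $C(w)$, $w\in Y$, have the same lineality space $N$, then $Y$ has a model with pointed cones in $\mathbb R^n/N$.*

(v) *If $C_1\subset C_2\subset\cdots$ are closed convex cones in $\mathbb R^n$, $u_k\notin C_k$, and $u_k\to u$, then $u\notin\operatorname{int}\operatorname{cl}\bigcup_kC_k$.*

*Proof.* For (i), translate the hyperplane to the origin and intersect the cones with it. For (iv), apply the quotient mapping.

If $w\in[y,x]$, then $f(x)-f(w)$ and $f(w)-f(y)$ both belong to $C(x)$. In (ii) there is a nonzero linear functional that is nonnegative on $C(x)$ and vanishes at the sum of these two vectors, so it vanishes at each of them. In (iii), use a linear functional that dominates the norm on $C(x)$.

For (v), choose functionals $p_k$ of norm one with $p_k\ge0$ on $C_k$ and $p_k(u_k)\le0$. A cluster point of $\{p_k\}$ is nonzero, nonnegative on all $C_k$, and nonpositive at $u$. □

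We use two classical theorems.

- *The Borsuk–Ulam theorem* [16]: a continuous mapping from the sphere $S^d$ to a real vector space of dimension at most $d$ takes equal values at some pair of antipodal points.
- *The tangent half-space theorem* [17, Theorem 18.8]: a closed convex subset of $\mathbb R^m$ with nonempty interior is the intersection of its tangent half-spaces. A half-space is *tangent* if it is the only supporting half-space at some boundary point.

## 3. Invariance of dimension for variable preferences

This section contains the main result. The difficulty in its proof is that a convex combination of values of $f$ can be compared with other values only through a cone containing all the cones involved. We therefore apply the Borsuk–Ulam theorem with a slightly enlarged cone, and then remove the enlargement in a limit.

**Theorem 3.1** (invariance of dimension). *Let $H$ be a monotone conic structure on $\mathbb R^m$, $m\geq1$, whose values are solid and pointed on a nonempty open set $U$. Let $D$ be a dense subset of $U$, preordered by $\preceq_H$. Then $\nu(D)=m$.*

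*Proof.* Write $\preceq$ for $\preceq_H$. Clearly $\nu(D)\le m$. Pointedness makes $\preceq$ antisymmetric on $U$, so the mapping $f$ is injective in every model of a subset of $D$. Suppose that $\nu(D)<m$.

*Step 1: a minimal model.* Replace $U$ by a nonempty open subset $V$ that minimizes $\nu(D\cap V)$, and replace $D$ by $D\cap V$. Then
$$\nu(D\cap V)=n\quad\text{for every nonempty open }V\subset U,\tag{3.1}$$
where $1\le n\le m-1$. Fix a model $(f,C)$ of $D$ in $\mathbb R^n$.

Choose $x_0\in D$ such that the lineality space $N$ of $C(x_0)$ has the least dimension. By (M2), the cone $C(x)$ has lineality space $N$ for every $x\in D$ in the nonempty open set $U\cap(x_0-\operatorname{int}H[x_0])$. Proposition 2.3(iv) and (3.1) give $N=\{0\}$. Shrinking $U$ again, we may assume that all the cones $C(x)$ are pointed.

*Step 2: almost constant cones.* The set $U$ is covered by the countably many sets $E_B:=\{z\in U\mid B\subset H[z]\}$, where $B$ is a ball with rational center and radius. By Baire's theorem, some $E_B$ is dense in a nonempty open set $V\subset U$. For each $z\in V$, the nonempty open set $V\cap(z-\operatorname{int}H[z])$ meets $E_B$. Monotonicity then gives $B\subset H[z]$.

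Let $e$ be the center of $B$, and fix $z_0\in V$. For small $t>0$ put $\Theta_t:=H[z_0+te]$. As $t\downarrow0$, these cones decrease to a closed, convex and pointed cone $\Theta$ with $e\in\operatorname{int}\Theta$. Every $z$ in a sufficiently small open ball $W_t\subset V$ about $z_0+\frac34te$ satisfies $z_0+\frac12te\preceq z\preceq z_0+te$. Therefore
$$\Theta\subset H[z]\subset\Theta_t\quad\text{for all }z\in W_t.\tag{3.2}$$

*Step 3: coordinates.* Since $\Theta$ is pointed, it has $m$ tangent half-spaces with linearly independent normals. Choose linear coordinates in which these half-spaces are $\{x_i\ge0\}$ and $e=(1,\dots,1)$. Thus $\Theta\subset\mathbb R^m_+$.

Let $c_i\in\Theta$ be a point at which $\{x_i\ge0\}$ is the only supporting half-space. Then $\operatorname{cl}(\Theta-\mathbb R_+c_i)=\{x_i\ge0\}$, so the open convex sets $Rc_i-\operatorname{int}\Theta$ increase to $\{x_i<0\}$ as $R\to\infty$. Put $Q:=[-11,11]^m$. By compactness we can fix first $R$ and then $t$ such that, for all $i$ and all $x\in Q$,
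$$x_i\le-1\ \Longrightarrow\ Rc_i-x\in\Theta,\qquad x_i\ge1\ \Longrightarrow\ Rc_i-x\notin\Theta_t .$$

Translations and dilations of the underlying space do not change the cones. We may therefore assume that $W:=W_t$ contains $Q$ and the cubes $Q_i:=Rc_i+[-1,1]^m$. By (3.2), for all $a\in Q_i$ and $x\in[-10,10]^m$ we get
$$x_i\le-2\ \Longrightarrow\ x\preceq a,\qquad x_i\ge2\ \Longrightarrow\ x\not\preceq a.\tag{3.3}$$

Write $y\ll x$ if $x-y\in\operatorname{int}\Theta$. For $x\in W$ this implies $y\preceq x$. If $y\ll x$ are points of $D\cap W$, then $[y,x]$ contains all the points of $D$ near $(x+y)/2$. Hence (3.1) and Proposition 2.3(i),(ii) yield
$$f(x)-f(y)\in\operatorname{int}C(x)\quad\text{whenever }x,y\in D\cap W\text{ and }y\ll x.\tag{3.4}$$
Every $z\in W$ satisfies $y\ll z\ll x$ for some $x,y\in D\cap W$. So, by Proposition 2.3(iii), $f$ is bounded on the part of $D$ that lies in any given compact subset of $W$.

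Using density, choose for each $i$ an infinite sequence $a_i^0\ll a_i^1\ll\cdots$ in $D\cap Q_i$, and put
$$\Lambda_k:=\bigcap_{i=1}^m\big(a_i^k-H[a_i^k]\big).$$
These sets are closed and satisfy $\Lambda_k-\Theta\subset\Lambda_k$. We also have $\Lambda_k\subset\operatorname{int}\Lambda_{k+1}$, because $H[a_i^k]\subset H[a_i^{k+1}]$ and $a_i^{k+1}-a_i^k\in\operatorname{int}H[a_i^{k+1}]$.

*Step 4: an antipodal pair.* We claim that for every $k\geq1$ there are an index $i$ and points $w_k,w_k'\in D\cap Q$ such that
$$w_k\not\preceq a_i^k,\qquad w_k'\preceq a_i^0,\qquad f(w_k')-f(w_k)\in C(a_i^{k+1}).\tag{3.5}$$

Consider the symmetric set
$$S:=\{y\in\mathbb R^m\mid \max_i y_i=4,\ \min_i y_i=-4\}.$$
The quotient mapping onto $\mathbb R^m/\mathbb Re$ identifies $S$ with a sphere of the norm $\max_iy_i-\min_iy_i$. Thus $S$ is homeomorphic to $S^{m-2}$ by an odd mapping.

For $y\in S$ and $j\ge0$, (3.3) gives $y-6e\in\Lambda_j$ and $y-2e\notin\Lambda_j$. Hence
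$$\tau_j(y):=\max\{s\mid y+se\in\Lambda_j\}\in[-6,-2).$$
The functions $\tau_j$ are Lipschitz, because $\Lambda_j-\Theta\subset\Lambda_j$ and $e\in\operatorname{int}\Theta$. They also satisfy $\tau_j<\tau_{j+1}$. So the open set
$$I(y):=\{x\mid y+\tau_k(y)e\ll x\ll y+\tau_{k+1}(y)e\}$$
is nonempty, and every $x\in I(y)$ satisfies
$$x\in\Lambda_{k+1}\setminus\Lambda_k\quad\text{and}\quad y_i-6<x_i<y_i-2\ \text{ for all }i.\tag{3.6}$$
In particular, $I(y)\subset[-10,10]^m$. By (M2), for $x\in D\cap I(y)$ we have
$$C(x)\subset\Gamma:=\bigcap_{i=1}^mC(a_i^{k+1}).$$

The open sets $\{y\in S\mid x\in I(y)\}$, $x\in D$, cover $S$. Take a finite continuous partition of unity $\{\varphi_x\}$ subordinate to this cover, and define
$$F(y):=\sum_x\varphi_x(y)f(x).$$
For each $y$, density gives points $w^-(y),w^+(y)\in D\cap I(y)$ such that $w^-(y)\ll x\ll w^+(y)$ for the finitely many $x$ with $\varphi_x(y)>0$. By (M1) and the convexity of $\Gamma$,
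$$F(y)-f(w^-(y))\in\Gamma,\qquad f(w^+(y))-F(y)\in\Gamma.\tag{3.7}$$

Since $f$ is injective, (3.7) shows that $\Gamma$ contains a vector $\zeta\ne0$. The space $\mathbb R^n/\mathbb R\zeta$ has dimension at most $m-2$. The Borsuk–Ulam theorem therefore provides $y\in S$ with $F(-y)-F(y)\in\mathbb R\zeta$. Replacing $y$ by $-y$ if necessary, we have $F(-y)-F(y)\in\Gamma$.

Put $w_k:=w^-(y)$ and $w_k':=w^+(-y)$. Then $f(w_k')-f(w_k)\in\Gamma$ by (3.7). Since $w_k\notin\Lambda_k$, there is $i$ with $w_k\not\preceq a_i^k$. By (3.3), the $i$th coordinate of $w_k$ exceeds $-2$, and so $y_i>0$ by (3.6). Applying (3.6) at $-y$, we see that the $i$th coordinate of $w_k'$ is less than $-2$. Thus $w_k'\preceq a_i^0$ by (3.3), which proves (3.5).

*Step 5: passage to the limit.* The vectors $u_k:=f(a_i^k)-f(w_k)$ are bounded by Step 3. Along a subsequence, the index $i$ is constant and $u_k$ converges to some $u$. Put $C_\infty:=\operatorname{cl}\bigcup_kC(a_i^k)$. We have $u_k\notin C(a_i^k)$ by (3.5), so Proposition 2.3(v) gives $u\notin\operatorname{int}C_\infty$.

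On the other hand, $d:=f(a_i^1)-f(a_i^0)$ belongs to $\operatorname{int}C_\infty$ by (3.4), and
$$u_k-d=\big[f(a_i^k)-f(a_i^1)\big]+\big[f(a_i^0)-f(w_k')\big]+\big[f(w_k')-f(w_k)\big]\in C_\infty$$
by (3.5). Hence $u\in d+C_\infty\subset\operatorname{int}C_\infty$, a contradiction. □

The theorem determines the variable dimension of Pareto preorders, including those with nonsolid or nonpointed cones.

**Corollary 3.2** (variable dimension of Pareto preorders). *Let $\Theta\subset\mathbb R^m$ be a closed convex cone that is not a subspace, and let $d:=\dim(\Theta-\Theta)-\dim(\Theta\cap(-\Theta))$. Then $\nu(\mathbb R^m,\preceq_\Theta)$ equals $d$ if $\Theta$ is solid, and $d+1$ otherwise.*

*Proof.* Identifying equivalent points, we may assume that $\Theta$ is pointed. The solid case follows from Theorem 3.1. Otherwise write $\mathbb R^m=E\oplus E'$ with $E=\Theta-\Theta$ and $E'\ne\{0\}$. Any injection $\iota\colon E'\to\mathbb R$ gives a representation $x+x'\mapsto(x,\iota(x'))$ by the constant cone $\Theta\times\{0\}$. Thus $\nu\le d+1$.

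Suppose that there is a model in $\mathbb R^d$, and fix $e$ in the relative interior of $\Theta$. For each $x'\in E'$, Theorem 3.1 gives $\nu([x',x'+e])\geq d$. By Proposition 2.3(i),(ii), the open set $f(x'+e)-\operatorname{int}C(x'+e)$ contains $f(x')$. By (M1), it contains $f(x'')$ for no other $x''\in E'$. Hence $f(E')$ is an uncountable discrete subset of $\mathbb R^d$, which is impossible. □

Next consider Kuroiwa's lower set relation [14] between subsets of $\mathbb R^p$:
$$A\preceq^lB\iff B\subset A+\mathbb R^p_+.$$
Limitations of comparing sets by finitely many indicators were studied by Zitzler et al. [19]. The following bound allows the indicators to be compared by any monotone conic structure.

**Corollary 3.3** (no finite conic vectorization of the set relation). *For $p\ge2$, the family of $k$-point subsets of $\mathbb R^p$, preordered by $\preceq^l$, has variable dimension at least $kp$. Consequently, the family of all nonempty finite subsets has infinite variable dimension.*

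*Proof.* Put $z_j:=(2j,-2j,0,\dots,0)$. For $x=(x^1,\dots,x^k)$ with $x^j\in(0,1)^p$, let $A(x):=\{z_j+x^j\mid 1\le j\le k\}$. Then $A(y)\preceq^lA(x)$ if and only if $y\le x$ componentwise. Apply Theorem 3.1 in $\mathbb R^{kp}$. □

**Remark 3.4** (on the assumptions of Theorem 3.1). By Corollary 3.2, neither solidness nor pointedness can be dropped. Section 4 shows the same for density. Section 5 shows that the conclusion fails if the representing structure is allowed to be nonconic or nonmonotone.

## 4. Discrete preferences with three criteria

A model represents a preorder by inclusion of the sets $f(x)-C(x)$. The closest earlier work therefore concerns geometric containment orders.

- Fishburn and Trotter [10] studied inclusion between angular regions in the plane and showed that it does not realize all finite orders.
- Alon and Scheinerman [2] proved by counting that no family of sets with finitely many parameters and polynomial inclusion conditions realizes all finite orders.
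- Brightwell and Winkler [5] distinguished the Lorentz cone orders of different dimensions by finite subsets. Felsner, Fishburn and Trotter [9] found a finite subset of $(\mathbb R^3,\le)$ that embeds in none of them.
- Ganea, Bécigneul and Hofmann [12] used a particular transitive field of cones to embed hierarchies numerically.

Once the shape of the cones is free, all finite obstructions disappear in dimension three. We call a conic structure *continuous* if it has closed graph and is lower semicontinuous as a set-valued mapping.

**Theorem 4.1** (three criteria for orders with finite intervals). *Let $\Theta_0\subsetneq\Theta_1$ be closed, convex, solid and pointed cones in $\mathbb R^3$. Let $X$ be a countable partially ordered set in which every interval $[y,x]$ is finite. Then $X$ is represented by a monotone conic structure $K$ on $\mathbb R^3$ with*
$$\Theta_0\subset K[z]\subset\Theta_1\quad\text{for all }z\in\mathbb R^3.$$
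*If each element of $X$ has only finitely many elements above it, then $K$ can be chosen continuous.*

*Proof.* By [11, Theorem 1.3], there is an injective order-preserving mapping of $X$ into $\mathbb Z$. Under the additional assumption there is one into the negative integers, a result going back to Milner and Pouzet (see [11]). So let $X\subset\mathbb Z$, where the strict relation $j\prec i$ implies $j<i$.

*Step 1: disjoint caps.* Take a linear functional $h$ that is positive on $\Theta_1\setminus\{0\}$. Let $B_0\subsetneq B_1$ be the sections of the two cones by the plane $\{h=1\}$. In this plane choose $b\in(\operatorname{int}B_1)\setminus B_0$. Since $b$ is strictly separated from $B_0$, there is a closed disk $\Delta\supset B_0$ with $b$ on its boundary. By short chords near $b$, cut off from $\Delta$ infinitely many pairwise disjoint caps that lie in $(\operatorname{int}B_1)\setminus B_0$.

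Let $\Omega$ be the cone generated by $\Delta\cap B_1$. Then $\Theta_0\subset\Omega\subset\Theta_1$, and we obtain linear functionals $\ell_j$, $j\in\mathbb Z$, for which the sets
$$G_j:=\{v\in\Omega\mid\ell_j(v)>0\}$$
have nonempty interior, are pairwise disjoint, and miss $\Theta_0$. Scale $\ell_j$ so that $\ell_j\le h$ on $\Omega$.

*Step 2: the criteria.* Choose unit vectors $v_j$ and numbers $r_j\in(0,1)$ such that the closed ball of radius $r_j$ about $v_j$ lies in $G_j$. Define $s_j>0$ for all $j\in\mathbb Z$ by $s_0=1$ and $s_{j+1}=r_js_j/2$. Fix a unit vector $\xi\in\operatorname{int}\Theta_0$, and put
$$f(i):=-s_iv_i,\qquad a_i(t):=f(i)+ts_{i+1}\xi\quad(0\le t\le1).$$
If $j<i$, then $a_i(t)-f(j)$ is within $2s_{j+1}=r_js_j$ of $s_jv_j$. If $j>i$, it is within $r_is_i$ of $-s_iv_i$. Since $\Omega$ is pointed,
$$a_i(t)-f(j)\in G_j\ \text{ for }j<i,\qquad a_i(t)-f(j)\notin\Omega\ \text{ for }j>i.\tag{4.1}$$

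*Step 3: the structure.* At $f(i)$ we keep the caps of the predecessors of $i$, and away from $f(i)$ we restore the other caps in increasing order. Choose numbers $\theta_j\in(0,1)$ strictly increasing in $j\in\mathbb Z$. Let $\lambda_j\colon[0,1]\to[0,1]$ be continuous and nondecreasing, equal to $0$ on $[0,\theta_{j-1}]$ and to $1$ on $[\theta_j,1]$. For $i\in X$ put $N_i:=\{j\in X\mid j\not\prec i\}$ and
$$C_i(t):=\{v\in\Omega\mid\ell_j(v)\le\lambda_j(t)h(v)\ \text{ for all }j\in N_i\}.$$
These closed convex cones contain $\Theta_0$, increase with $t$, and equal $\Omega$ at $t=1$. Define
$$t_i(z):=\min\big(\{1\}\cup\{t\in[0,1]\mid a_i(t)-z\in C_i(t)\}\big),\qquad K[z]:=\bigcap_{i\in X}C_i(t_i(z)).$$
If $z-u\in K[z]$ and $t=t_i(z)<1$, then $a_i(t)-u\in C_i(t)$. Thus $t_i(u)\le t_i(z)$ for all $i$, and $K$ is monotone.

We show that $K[f(j)]=C_j(0)$ for $j\in X$. Since $t_j(f(j))=0$, it suffices to prove $C_j(0)\subset C_i(t)$ for $i\ne j$ and $t:=t_i(f(j))$. This is clear if $t=1$. It is also clear if $j\prec i$, since then $N_i\subset N_j$.

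In the remaining case, $j\in N_i$ and $a_i(t)-f(j)\in C_i(t)$. By (4.1), this vector lies in $G_j$, which forces $\lambda_j(t)>0$. Hence $\lambda_k(t)=1$ for all $k<j$, and the corresponding constraints in $C_i(t)$ are void. All indices $k\ge j$ in $X$ belong to $N_j$, so the other constraints hold on $C_j(0)$.

Now let $j\neq i$. By (4.1) and the disjointness of the caps, $f(i)-f(j)\in C_i(0)$ if and only if $j\prec i$. Thus $K$ represents $X$.

*Step 4: continuity.* Assume that $X$ consists of negative integers. Let $\Theta_0$ contain the closed ball of radius $\rho>0$ about $\xi$. Since $C_i(t)+\Theta_0\subset C_i(t')$ for $t\le t'$, the function $t_i$ is Lipschitz with constant $1/(\rho s_{i+1})$.

From $v_i-r_i\xi\in\Omega$ we get $h(a_i(t))\le-s_ih(v_i)/2$, which tends to $-\infty$ as $i\to-\infty$. So on any bounded set all but finitely many $t_i$ are identically $1$. It follows that
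$$K[z]=\{v\in\Omega\mid\ell_j(v)\le\mu_j(z)h(v)\ \text{ for all }j\in X\},$$
where the functions $\mu_j(z):=\min\{\lambda_j(t_i(z))\mid i\in X,\ j\in N_i\}$ are continuous. In particular, $K$ has closed graph.

If $v\in K[z]$ and $\delta>0$, then $v+\delta\xi$ satisfies all these inequalities strictly, because $\ell_j(\xi)<0$. This vector lies in at most one cap, so it belongs to $K[z']$ for all $z'$ near $z$. This proves lower semicontinuity. □

**Corollary 4.2** (one structure for all finite preferences). *For $\Theta_0$ and $\Theta_1$ as in Theorem 4.1, a single continuous monotone conic structure on $\mathbb R^3$, with values between $\Theta_0$ and $\Theta_1$, represents every finite preordered set.*

*Proof.* Apply Theorem 4.1 to the disjoint union of one copy of each finite partial order. A finite preorder reduces to a partial order by identifying equivalent points. □

Neither two criteria nor a constant cone would suffice. Part (ii) below is a direct application of the Borsuk–Ulam theorem and is included for comparison.

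**Proposition 4.3** (sharpness for Boolean cubes). *Order $\{0,1\}^m$ and $\mathbb Z^m$ componentwise.*

(i) *For $m\ge6$ we have $\nu(\{0,1\}^m)=\nu(\mathbb Z^m)=3$.*

(ii) *If a constant convex cone $\Theta\subset\mathbb R^n$ represents $\{0,1\}^m$, then $n\ge m$.*

*Proof.* (i) By Theorem 4.1, it suffices to exclude a planar model of the subsets of $\{1,\dots,6\}$. In such a model, let $p_1,\dots,p_6$ be the images of the singletons. The convex set $P_I:=f(I)-C(I)$ contains $p_j$ exactly when $j\in I$. Hence the $p_j$ are the vertices of a convex hexagon, which we number cyclically.

For $I=\{1,3,5\}$, the set $P_I$ is a translate of a solid planar cone, so it is an intersection of at most two closed half-planes. One of the complementary open half-planes contains two even vertices, say $p_2$ and $p_4$, and no odd vertex. This is impossible, because the diagonals $p_2p_4$ and $p_1p_3$ cross.

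(ii) Suppose that $n<m$, and extend the representing mapping $f$ to a multiaffine mapping $F$ on $[0,1]^m$. Each $F(x)$ is a convex combination of values $f(v)$ with $\lfloor x\rfloor\le v\le\lceil x\rceil$. By the Borsuk–Ulam theorem, $F(x)=F(x')$ for two opposite boundary points of the cube. We may assume that $x_i=1$ and $x_i'=0$ for some $i$. Then $f(\lceil x'\rceil)-f(\lfloor x\rfloor)\in\Theta$, so $\lfloor x\rfloor\le\lceil x'\rceil$. This fails in the $i$th coordinate. □

The finiteness of intervals in Theorem 4.1 cannot be replaced by the absence of infinite decreasing sequences.

**Proposition 4.4** (well-founded orders of large variable dimension). *Let $T$ be the countable ordinal $\omega^2$. The componentwise order on $T^m$ has $\nu(T^m)=m$.*

*Proof.* Since $T$ embeds in $\mathbb R$, we have $\nu(T^m)\le m$. We prove the reverse inequality by induction, the case $m=1$ being trivial. We use the following consequence of Proposition 2.3(i),(ii), valid for any model in $\mathbb R^n$:

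$(*)$ If $Y$ is directed upward, has a least element $y$, and $f(x)-f(y)\notin\operatorname{int}C(x)$ for all $x\in Y$, then $\nu(Y)\le n-1$.

Indeed, every finite subset of $f(Y)$ then lies in a hyperplane, and hence so does $f(Y)$.

Let $(f,C)$ be a model of $T^m$ in $\mathbb R^n$. Every nonempty final segment of $T$ is isomorphic to $T$. Restrict the model to the points above one at which the lineality space has the largest dimension. By Proposition 2.3(iv), we may then assume that all the cones are pointed.

For $u\in T^{m-1}$, the sequence $f(u,k)$, $k<\omega$, is bounded by Proposition 2.3(iii). It increases with respect to the closed pointed cone $C(u,\omega)$, so it has a limit $g(u)$. Put $G(u):=\operatorname{cl}\bigcup_kC(u,k)\subset C(u,\omega)$. If $v\le u$, then $G(v)\subset G(u)$ and $g(u)-g(v)\in G(u)$.

Suppose first that $(g,G)$ is a model of $T^{m-1}$. Since $f(u,k)-f(0,k+1)\notin C(u,k)$, Proposition 2.3(v) gives $g(u)-g(0)\notin\operatorname{int}G(u)$ for all $u$. By $(*)$ and the induction hypothesis, $m-1\le n-1$.

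Otherwise there are $u$, $v$ and $j$ with $g(u)-g(v)\in G(u)$ and $v_j>u_j$. The set $Y:=\{x\ge(u,\omega)\mid x_j=u_j\}$ is isomorphic to $T^{m-1}$. For $x\in Y$ we have $f(x)-f(v,k)\notin C(x)$ for all $k$, so $f(x)-g(v)\notin\operatorname{int}C(x)$. At the same time,
$$f(u,\omega)-g(v)=[f(u,\omega)-g(u)]+[g(u)-g(v)]\in C(u,\omega)\subset C(x).$$
Hence $f(x)-f(u,\omega)\notin\operatorname{int}C(x)$, and $(*)$ again gives $m-1\le n-1$. □

## 5. Nonconic preferences with two criteria

Example 2.5 of [3] proposes ordering sets bounded by graphs of superadditive functions. As printed, that variable structure is not monotone, since $0\preceq_K(1,0)$ while $K[0]\not\subset K[(1,0)]$. Each of its values is nevertheless an additive semigroup. We borrow this idea and take the boundary to be a function of Takagi type; see [1].

Let $\langle a\rangle$ be the distance from $a\in\mathbb R$ to $\mathbb Z$. Fix $\varepsilon\in(0,1)$ and put
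$$g(a):=\sum_{k=0}^\infty4^{-k-1}\langle3^ka\rangle,\qquad\Sigma:=\{(a,b)\in\mathbb R^2\mid a\ge0,\ b\ge\varepsilon g(a)\}.$$
The function $g$ is nonnegative, subadditive and $1$-Lipschitz, with $g(0)=0$. Hence $\Sigma$ is closed, $\Sigma+\Sigma\subset\Sigma$, and
$$\{(a,b)\mid a\ge0,\ b\ge\varepsilon a\}\subset\Sigma\subset\mathbb R^2_+.$$
So the constant structure $K\equiv\Sigma$ is monotone, and it is close to the Pareto cone for small $\varepsilon$. It satisfies the ordering hypotheses (H1), (H2) and (H5) of [3, Theorem 4.2] with $\xi=(1,1)$ and $\Theta=\mathbb R^2_+$.

A *countable multi-utility* for $(X,\preceq)$ is a sequence of functions $u_j\colon X\to\mathbb R$ such that $y\preceq x$ if and only if $u_j(y)\le u_j(x)$ for all $j$; see [8, 13].

**Theorem 5.1** (a universal planar ordering set). *For a preordered set $X$, the following are equivalent:*

(a) *$X$ has a countable multi-utility.*

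(b) *$X$ is represented by the constant structure $\Sigma$ on $\mathbb R^2$.*

(c) *$X$ is represented by a closed-valued monotone structure on a separable normed space.*

*If $X$ is a topological space and the functions in* (a) *are lower semicontinuous, then the mapping $f$ in* (b) *can be chosen bounded, with lower semicontinuous components and closed level sets $\{x\mid f(x)\preceq_\Sigma z\}$.*

*Proof.* For $A\subset\mathbb N=\{1,2,\dots\}$ and $k\ge0$, put
$$\alpha_k(A):=\sum_{i\in A,\ i>k}3^{k-i}\in[0,\tfrac12],\qquad\alpha:=\alpha_0.$$
The number $3^k\alpha(A)-\alpha_k(A)$ is an integer, so $\langle3^k\alpha(A)\rangle=\alpha_k(A)$. Define
$$\Phi(A):=\big(\alpha(A),\varepsilon g(\alpha(A))\big)=\sum_{i\in A}\big(3^{-i},\ \varepsilon(3^{-i}-4^{-i})\big).\tag{5.1}$$

Given $A$ and $B$, let $\delta_k:=\alpha_k(A)-\alpha_k(B)$. Then $\langle3^k(\alpha(A)-\alpha(B))\rangle=|\delta_k|$. Therefore $\Phi(A)-\Phi(B)\in\Sigma$ means that
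$$\delta_0\ge0\quad\text{and}\quad\sum_k4^{-k}\delta_k\ge\sum_k4^{-k}|\delta_k|,$$
that is, $\delta_k\ge0$ for all $k$. This holds if $B\subset A$. If $i\in B\setminus A$, then $\delta_{i-1}\le\frac16-\frac13<0$. We have shown that
$$\Phi(B)\preceq_\Sigma\Phi(A)\iff B\subset A.\tag{5.2}$$

To derive (b) from (a), we use the standard coding by increasing sets; cf. [13]. Enumerate the sets $\{u_j>r\}$, $r\in\mathbb Q$, as $U_1,U_2,\dots$, and put $A(x):=\{i\mid x\in U_i\}$. Then $y\preceq x$ if and only if $A(y)\subset A(x)$. By (5.2), $f(x):=\Phi(A(x))$ is a representation.

Clearly (b) implies (c). Under (c), the sets $L(x):=f(x)-K[f(x)]$ are closed, and $y\preceq x$ if and only if $L(y)\subset L(x)$. For a dense sequence $\{z_j\}$, the functions $u_j(x):=-\operatorname{dist}(z_j,L(x))$ give (a).

Finally, if the $u_j$ are lower semicontinuous, then the sets $U_i$ are open. By (5.1), the components of $f$ are bounded and lower semicontinuous. For fixed $z$, the family $\mathcal A:=\{A\mid\Phi(A)\preceq_\Sigma z\}$ is closed in $\{0,1\}^{\mathbb N}$ and contains all subsets of its members. Thus $A\notin\mathcal A$ if and only if some finite subset of $A$ is not in $\mathcal A$. The complement of the level set is therefore a union of finite intersections of the $U_i$, and it is open. □

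**Corollary 5.2** (two criteria for the set relation). *The relation $\preceq^l$ on the nonempty compact subsets of $\mathbb R^p$ is represented by $\Sigma$ with two bounded criteria that are lower semicontinuous in the Hausdorff metric. For $p\ge2$, it is not represented by any monotone conic structure in finite dimension.*

*Proof.* For a dense sequence $\{z_j\}\subset\mathbb R^p$, the functions $A\mapsto\operatorname{dist}(z_j,A+\mathbb R^p_+)$ form a continuous multi-utility. Apply Theorem 5.1 and Corollary 3.3. □

**Remark 5.3** (one criterion is not enough). Suppose that a closed-valued monotone structure $K$ on $\mathbb R$ represents $(\mathbb R^2,\le)$. Every $x$ lies above an uncountable chain, on which $f$ is injective. So the closed semigroup $K[f(x)]$ contains arbitrarily small nonzero numbers, and hence contains $\mathbb R_+$ or $-\mathbb R_+$. Both signs cannot occur, even at different points, since a common upper bound $x$ would have $K[f(x)]=\mathbb R$ and be a greatest element. Thus one half-line lies in every $K[f(x)]$. The order would then be total, which it is not.

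**Example 5.4** (monotonicity is essential for invariance). Let $\gamma(a):=(a,a^2,a^3)$. The mapping $\alpha$ above is injective. For $a=\alpha(A)$, let $K[\gamma(a)]$ be the convex cone generated by the compact set
$$\{(1,\ a+b,\ a^2+ab+b^2)\mid b=\alpha(B),\ B\subset A\},$$
and put $K[z]:=\mathbb R^3_+$ elsewhere. For fixed $a$, the vectors $(1,a+b,a^2+ab+b^2)$ run along a parabola, so none of them is a convex combination of others. Since $\gamma(a)-\gamma(b)=(a-b)(1,a+b,a^2+ab+b^2)$, we get
$$\gamma(\alpha(B))\preceq_K\gamma(\alpha(A))\iff B\subset A.$$
This conic structure on $\mathbb R^3$ thus represents every preorder with a countable multi-utility, including $(\mathbb R^m,\le)$ for all $m$. By Theorem 3.1, it is not monotone.

## 6. Concluding remarks

The conic and nonconic hypotheses of [3] describe very different classes of preferences. With monotone cones, the dimension is an invariant of the order on dense sets, provided that the original cones are solid and pointed. With closed monotone sets, two criteria already describe everything that a separable normed space can describe. These are statements about exact representation and carry no computational claim: the criteria of Section 4 use widely separated scales, and those of Section 5 are in general discontinuous.

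We leave two questions open. The first is to characterize the countable orders of finite variable dimension, for which Theorem 4.1 and Proposition 4.4 give partial information. The second is whether finite variable dimension is preserved when the order is reversed, that is, whether post-less and pre-less conic structures in finite dimensions describe the same preferences.
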